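# One-Pass Image Reconstruction from Pushbroom Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Double random projection reconstructs an image almost as well as its truncated singular-value decomposition, but one of the two projections needs a second sensor that sees the whole scene at once. We show that a single pushbroom sensor reaches this accuracy for every image, outside a set of columns that the decoder itself flags. The sensor takes $\ell=O(k/\epsilon)$ measurements, $\ell\le m$, of each column of an $m\times n$ image $A$, using independent Gaussian masks drawn in advance. A non-iterative decoder returns each column before the next one arrives. Without sensor noise, and for any tolerance $\delta>0$, the expected squared error on the unflagged columns is at most $(1+\epsilon)\|A-A_k\|_F^2+\delta^2$, where $A_k$ is the best rank-$k$ approximation. The expected number of flags is $O(\epsilon^{-1}m\log(2+\|A\|_F/\delta))$. No incoherence, spectral gap or statistical model is assumed. For fixed $\epsilon$, $\ell\le m/2$ and long enough scans, this number is optimal in the worst case, up to a constant factor, among all schemes that decide column by column, even those with adaptive masks. Gaussian sensor noise is also treated.

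**Index Terms**—random projection, pushbroom sensor, low-rank approximation, subspace tracking, compressible matrices, hyperspectral images.

## I. INTRODUCTION

A pushbroom sensor sees an image $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ one column at a time. A compressive version of it records

$$b_t=P_t^Ta_t+e_t,\qquad t=1,\dots,n,\tag{1}$$

where $P_t\in\mathbb R^{m\times\ell}$ holds $\ell\le m$ masks and $e_t$ is noise. In hyperspectral imaging, $a_t$ can be the spectrum of a pixel, and then $n\gg m$. A column that has passed cannot be measured again. The goal is an error close to that of the truncated singular-value decomposition (SVD) $A_k$.

Zhang and Plemmons [1] reconstructed $A$ without iteration from the double random projection (DRP)

$$B_1=P^TA,\qquad B_2=AP'.\tag{2}$$

Reconstructions of this type come within a factor $1+\epsilon$ of $\|A-A_k\|_F^2$ for every fixed $A$, with numbers of masks that depend only on $k$ and $\epsilon$ [2]–[4]. However, $B_2$ mixes all the columns. As is pointed out in [1], it requires a second sensor with a view of the entire scene, and pushbroom acquisition cannot supply it. The projection $B_1$ alone misses the null space of $P^T$, so a single sensor must vary its masks. We ask how much of the DRP guarantee then survives.

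Several lines of work study (1). Fowler's compressive-projection principal component analysis [5] estimates eigenvectors from groups of columns with different masks. Later methods [6], [7] average the outer products of the back-projections

$$\ell^{-1}P_tb_t.\tag{3}$$

The noise in (3) is proportional to the whole column. The error therefore decays only polynomially in $n$, even when $A$ has exactly rank $k$. Srinivasa, Lee, Junge and Romberg [8] gave a convex program whose error is measured against the largest column norm. Nayer and Vaswani [9] and Thekumparampil et al. [10] obtained geometric convergence by iterating over the stored data. They assume a low-rank matrix whose energy is spread over the columns, and their sample bounds grow polynomially with its condition number.

Among methods that work in one pass, the subspace tracker GROUSE [11] has been analyzed from compressed data for random coefficients, with a local convergence rate [12]. Online and bandit principal component analysis [13], [14] allow arbitrary bounded data and give additive regret bounds. Adaptive methods [15], [16] read selected columns in full, which a sensor limited to $\ell$ measurements per column cannot do.

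Some loss is unavoidable, because an image with a single nonzero column cannot be recovered from (1). We show that the loss can be confined to a set $\mathcal F$ of columns that the decoder flags as it goes. Take Gaussian masks, no noise, and $\ell\le m$ of order $k/\epsilon$. Then for every $A$ and every $\delta>0$,

$$\mathbb E\sum_{t\notin\mathcal F}\|a_t-\hat a_t\|^2\le(1+\epsilon)\|A-A_k\|_F^2+\delta^2,\qquad \mathbb E|\mathcal F|=O\Big(\frac m\epsilon\log\Big(2+\frac{\|A\|_F}{\delta}\Big)\Big).\tag{4}$$

The order of $\ell$ is the one that least squares would need if the principal subspace were known beforehand. The number of flags depends on the scene only through the logarithm of its energy. To our knowledge, (4) is the first relative-error guarantee for a fixed number of non-adaptive measurements per column that holds for all matrices, even among decoders that may revisit the data.

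Our method back-projects only the part of $b_t$ that the current model fails to explain. This is a control variate of the kind used in gradient sketching [17]. We relax projectors to matrices $0\preceq Q\preceq I$ as in [13], and follow the leader on a curved set as in [18]. The set is built from the matrix square-root regularizer of [19], applied at both ends of the spectrum in the spirit of [20]. The determinant argument that counts flags comes from online row sampling [21]. The new point is that these devices can be matched so that every error term is proportional to the *residual* of a column, however bright that column is.

Sec. II gives the algorithm, the two bounds in (4), and lower bounds. Sec. III applies them to compressible matrices and to Gaussian spectra. Sec. IV discusses limitations, and the longer proofs are in the appendices.

## II. METHOD

Throughout, $A$ is arbitrary and fixed. The entries of the $P_t$ are independent $\mathcal N(0,1)$ variables, and the entries of the $e_t$ are independent $\mathcal N(0,\eta^2)$ variables, independent of the masks, with $\eta\ge0$. We assume

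$$C_0k\le\ell\le m,\qquad\text{and write}\qquad\theta=k/\ell,\quad\beta=k/m,\tag{5}$$

where $C_0$ is a sufficiently large absolute integer. The letter $C$ denotes absolute constants, which may change from line to line and do not grow with $C_0$. Vector norms are Euclidean.

### A. Pushbroom Random Projection Algorithm

The decoder keeps a positive definite $m\times m$ matrix $H$, which is a weighted covariance of its past estimates. From $H$ it forms a smoothed projector onto the principal subspace. For $0\le q\le1$, let

$$f(q)=(\sqrt q-\sqrt\beta)^2+(1-\sqrt{1-q})^2=2+\beta-2\sqrt{\beta q}-2\sqrt{1-q},\tag{6}$$

and define

$$\mathcal K=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}f(Q)\le3k\},\qquad\Phi(H)=\max_{Q\in\mathcal K}\operatorname{tr}(HQ).$$

Let $h_1\ge\dots\ge h_m>0$ be the eigenvalues of $H$. Choose $\mu>0$ and $q_i\in(0,1)$ so that

$$f'(q_i)=\frac1{\sqrt{1-q_i}}-\sqrt{\frac\beta{q_i}}=\frac{h_i}\mu,\qquad\sum_{i=1}^mf(q_i)=3k.\tag{7}$$

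These equations have a unique solution. Indeed, $f'$ is an increasing bijection from $(0,1)$ to $\mathbb R$. As $\mu$ falls from $\infty$ to $0$, the sum increases continuously and strictly from $m\min f\le k$ to $mf(1)>3k$.

Let $Q$ have the eigenvectors of $H$ and the eigenvalues $q_i$. Let the columns of $V\in\mathbb R^{m\times d}$ be the orthonormal eigenvectors with $h_i>2\mu$, and put $\nu=\ell-d$.

---

**Algorithm 1**: A pushbroom random projection reconstruction algorithm

**Input**: a rank $k$, a tolerance $\delta>0$, and the stream $(P_t,b_t)$.

**Output**: estimates $\hat a_t$ and a set $\mathcal F$ of flagged columns.

Start from $H=\delta^2I/(32k)$. For $t=1,\dots,n$:

1. Compute $\mu$, $Q$, $V$ and $\nu$ from $H$.
2. Fit the column, with $v=0$ if $d=0$, and back-project the residual:
$$v=V(P_t^TV)^\dagger b_t,\qquad u=b_t-P_t^Tv,\qquad x=v+P_tu/\nu.$$
3. Return $\hat a_t=Qx$.
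4. Compute $\tau=v^TH^{-1}v+\|u\|^2/(\nu\mu)$. If $\tau>\beta$, add $t$ to $\mathcal F$ and set $w=\beta/\tau$. Otherwise set $w=1$.
5. Replace $H$ by $H+wxx^T$.

---

Each column costs one eigendecomposition, one pseudo-inverse and the scalar equations (7). The decoder does not need to know $n$, $\eta$ or $\|A-A_k\|_F$. A flagged column is still reconstructed and still enters $H$, with a reduced weight.

### B. Approximation Error

We begin with the properties of $Q$. Write $S=Q^{1/2}$ and $R=(I-Q)^{1/2}$, and define $S'$ and $R'$ in the same way from any $Q'\in\mathcal K$.

**Proposition 1.** *The following statements hold.*

1. *$\mathcal K$ contains every orthogonal projector of rank $k$, and $\operatorname{tr}Q'\le8k$ for all $Q'\in\mathcal K$.*
2. *$R\preceq\mu H^{-1}$, $d<12k$, and $I-VV^T\preceq9(I-Q)$.*
3. *For all $Q'\in\mathcal K$,*
$$\operatorname{tr}\big(H(Q-Q')\big)\ge\mu(D_1+D_2),\tag{8}$$
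*where $D_1=\sqrt\beta\,\|(S'-S)S^{-1/2}\|_F^2$ and $D_2=\|(R'-R)R^{-1/2}\|_F^2$. In particular, $\Phi(H)=\operatorname{tr}(HQ)$.*

**Proof.** Since $f(0)=\beta$ and $f(1)\le2$, a projector of rank $k$ has $\operatorname{tr}f\le3k$. For $Q'\in\mathcal K$, the first square in (6) gives $\|S'\|_F\le\sqrt{3k}+\sqrt{m\beta}$. Hence $\operatorname{tr}Q'\le(\sqrt3+1)^2k\le8k$.

By (7), $\sqrt{1-q_i}\le\mu/h_i$. If $h_i>2\mu$, this gives $f(q_i)>1/4$, so $d<12k$. If $h_i\le2\mu$, then either $q_i<\beta$, or (7) gives $(1-q_i)^{-1/2}\le3$. In both cases $1-q_i\ge1/9$.

Finally, expanding the squares gives

$$D_1=\sqrt\beta\,\big[\operatorname{tr}(S^{-1}(Q'-Q))-2\operatorname{tr}(S'-S)\big],\qquad D_2=\operatorname{tr}(R^{-1}(Q-Q'))-2\operatorname{tr}(R'-R).$$

Since $H/\mu=R^{-1}-\sqrt\beta S^{-1}$, their sum is

$$\mu^{-1}\operatorname{tr}(H(Q-Q'))+\operatorname{tr}f(Q')-\operatorname{tr}f(Q).$$

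Now use $\operatorname{tr}f(Q')\le3k=\operatorname{tr}f(Q)$. ∎

In particular, $\nu\ge\ell/2\ge12k$. We next fix a step $t$, condition on all earlier steps, and drop the index. Write $a=a_V+a_\perp$ with $a_V=VV^Ta$, and set

$$L=a^T(I-Q)a,\qquad\rho^2=\|a_\perp\|^2+\eta^2\le9L+\eta^2.\tag{9}$$

The distribution of the corrected column $x$ can be found exactly.

**Proposition 2.** *If $\rho>0$, then*

$$v=a_V+\zeta,\qquad\|u\|^2=\nu\chi\rho^2,\qquad x=v+\chi a_\perp+\omega g,\qquad\omega^2=\chi\rho^2/\nu,\tag{10}$$

*where $\zeta$, $\chi$ and $g$ are independent and have the following laws.*

- *$\zeta$ is symmetric and lies in the range of $V$. The variable $\|\zeta\|^2/\rho^2$ is a ratio of independent chi-square variables with $d$ and $\nu+1$ degrees of freedom.*
- *$\nu\chi$ is chi-square with $\nu$ degrees of freedom.*
- *$g\sim\mathcal N(0,\Gamma)$, where $\Gamma=I-VV^T-a_\perp a_\perp^T/\rho^2\preceq I$.*

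**Proof.** The Gaussian matrix $G=P^TV$ is independent of $z=P^Ta_\perp+e\sim\mathcal N(0,\rho^2I_\ell)$. Gaussian regression on $z$ gives

$$(I-VV^T)P=a_\perp z^T/\rho^2+\tilde P,$$

where the columns of $\tilde P$ are independent $\mathcal N(0,\Gamma)$ vectors, independent of $(G,z)$.

Since $b=GV^Ta+z$, we have $\zeta=VG^\dagger z$ and $u=(I-GG^\dagger)z$. Given $G$, these are independent, and $\|u\|^2/\rho^2$ is chi-square with $\nu$ degrees of freedom. The law of $\|G^\dagger z\|^2$ is the standard one for a quadratic form in an inverse Wishart matrix.

Lastly, $G^Tu=0$ and $z^Tu=\|u\|^2$, so $Pu/\nu=\chi a_\perp+\tilde Pu/\nu$. Take $g=\tilde Pu/\|u\|$. ∎

If $\rho=0$, then $x=v=a$, and we use (10) with $\zeta=g=0$ and $\chi=1$. In either case,

$$x=a+\Delta+\omega g,\qquad\Delta=\zeta+(\chi-1)a_\perp,\qquad\mathbb E\Delta=0.\tag{11}$$

The weight $w$ depends on $(\zeta,\chi)$ but not on $g$. Its correlation with $\Delta$ causes a bias, which the next proposition bounds.

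**Proposition 3.** *Let $p=\mathbb Ew$. Then*

$$\|\mathbb E[w\Delta]\|\le C\theta p\rho,\qquad\mathbb E\big[w(1+\chi)(\|\Delta\|^2+k\omega^2)\big]\le C\theta p\rho^2,\qquad\mathbb E[w\chi]\le Cp.\tag{12}$$

*The same bounds hold with $w$ and $p$ replaced by $1$.*

The proof is in Appendix A. The main step is to show that one update moves $Q$ very little. There are two difficulties. The noise $\omega g$ has energy of order $(m/\ell)\rho^2$, far more than we can afford. Also, $\|a\|$ may exceed $\rho$ by any factor. The term $D_1$ in (8) absorbs the first effect, and $D_2$ absorbs the second.

**Proposition 4.** *In every step,*

$$\mathbb E\,\Phi(H+wxx^T)\le\Phi(H)+\mathbb E[w\,x^TQx]+C\theta p\,(L+\eta^2).\tag{13}$$

The proof is in Appendix B. We can now bound the error.

**Theorem 1.** *Under (5), for every $A\in\mathbb R^{m\times n}$ and $\delta>0$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t\notin\mathcal F}\|a_t-\hat a_t\|^2\le\Big(1+C\frac k\ell\Big)\|A-A_k\|_F^2+C\frac k\ell\,n\eta^2+\delta^2.\tag{14}$$

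**Proof.** Let $\Pi$ be the projector onto $k$ leading left singular vectors of $A$. Put $L_t^*=\|(I-\Pi)a_t\|^2$, so that $\sum_tL_t^*=\|A-A_k\|_F^2$. In one step we have

$$a^T(\Pi-Q)a=L-L^*,\qquad\|(\Pi-Q)a\|\le\sqrt L+\sqrt{L^*},$$

as well as $\|\Pi-Q\|_2\le1$ and $\mathbb E\,g^T(\Pi-Q)g\ge-8k$. By (9), (11) and (12),

$$\begin{aligned}\mathbb E[w\,x^T(\Pi-Q)x]&\ge p(L-L^*)-2(\sqrt L+\sqrt{L^*})\,\|\mathbb E[w\Delta]\|-\mathbb E[w(\|\Delta\|^2+8k\omega^2)]\\&\ge p(L-L^*)-C\theta p\,(L+L^*+\eta^2).\end{aligned}\tag{15}$$

Consider $\Psi=\Phi(H)-\operatorname{tr}(\Pi H)$. It is nonnegative because $\Pi\in\mathcal K$, and its initial value is at most $\delta^2/4$. By (13) and (15), its conditional expected change in one step is at most

$$-(1-C\theta)pL+(1+C\theta)pL^*+C\theta\eta^2.$$

All these quantities are integrable, since $x$ has a bounded second moment. Summing over $t$, with $p_t\le1$ and $C\theta\le1/2$, gives

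$$\mathbb E\sum_tp_tL_t\le(1+C\theta)\|A-A_k\|_F^2+C\theta n\eta^2+\delta^2/2.\tag{16}$$

It remains to pass from $L$ to the reconstruction error. We have

$$a-\hat a=(I-Q)a-Q\Delta-\omega Qg,$$

with $\|(I-Q)a\|^2\le L$ and $\mathbb E\|Qg\|^2\le8k$. Expanding the square and using (9) and (12) again gives

$$\mathbb E[w\|a-\hat a\|^2]\le(1+C\theta)pL+C\theta\eta^2.\tag{17}$$

Since $w=1$ on unflagged columns, (16) and (17) imply (14). ∎

**Remark 1.** Suppose the leading singular vectors were known, and each column were fitted to them by least squares. By Proposition 2, the expected error would be

$$\Big(1+\frac k{\ell-k-1}\Big)\|A-A_k\|_F^2+\frac k{\ell-k-1}\,n\eta^2.$$

Thus (14) matches the dependence on $k/\ell$ of this informed decoder, in both the model error and the sensor noise.

**Remark 2.** Without noise, nonnegative masks suffice, as desired in [1]. Let $c_t$ be the largest absolute entry of $P_t$. Use the masks $(P_t+c_t\mathbf 1\mathbf 1^T)/(2c_t)$, whose entries lie in $[0,1]$, together with one fully open mask. These $\ell+1$ measurements determine $P_t^Ta_t$.

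### C. Number of Flagged Columns

Theorem 1 is useful only if flags are rare. We show that each flag enlarges a determinant whose total growth is limited.

**Theorem 2.** *Under (5), for every $A\in\mathbb R^{m\times n}$ and $\delta>0$,*

$$\mathbb E|\mathcal F|\le M:=\Big\lceil C\,\frac{m\ell}k\,\log\Big(2+\frac{\|A\|_F^2+n\eta^2}{\delta^2}\Big)\Big\rceil.\tag{18}$$

**Proof.** Let $\Lambda(H)=\sum_{i\le\ell}\log h_i$, and let $U_1,\dots,U_\ell$ be leading eigenvectors of $H$. Compress $H+wxx^T$ to their span. Eigenvalue interlacing and the determinant formula for a rank-one update give

$$\Lambda(H+wxx^T)-\Lambda(H)\ge\log\Big(1+w\sum_{i\le\ell}\frac{(U_i^Tx)^2}{h_i}\Big)\ge0.\tag{19}$$

The first $d$ terms of the sum add up to $v^TH^{-1}v$. The other $\nu$ terms have $h_i\le2\mu$.

Inside the span of $U_{d+1},\dots,U_\ell$, choose a subspace of dimension $\nu-1$ orthogonal to $a_\perp$. By (10), the component of $x$ in this subspace is $\omega$ times a standard Gaussian vector independent of $(\zeta,\chi)$. With conditional probability at least $1/2$, its squared norm is at least $\omega^2\nu/2=\chi\rho^2/2$. In that event the sum in (19) is at least $\tau/4$.

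A flagged column has $w\tau=\beta$. Hence the expected increase of $\Lambda$ in step $t$ is at least

$$\tfrac12\log(1+\beta/4)\Pr(t\in\mathcal F)\ge\tfrac\beta{10}\Pr(t\in\mathcal F).\tag{20}$$

For the total growth, let $H_0$ and $H_n$ be the initial and final matrices. For any $H$, Proposition 1 gives

$$\frac1\ell\sum_{i\le\ell}h_i\le\frac1k\sum_{i\le k}h_i\le\frac{\Phi(H)}k.$$

The inequality of arithmetic and geometric means then yields

$$\Lambda(H_n)-\Lambda(H_0)\le\ell\log\big(32\,\Phi(H_n)/\delta^2\big).$$

By (11) and (12), $\mathbb E[w\,x^TQx]\le\mathbb E\,x^TQx\le\|a\|^2+C\theta\rho^2$. Both $L$ and $\rho^2$ are at most $\|a\|^2+\eta^2$, so (13) gives

$$\mathbb E\,\Phi(H_n)\le\delta^2/4+C(\|A\|_F^2+n\eta^2).$$

Sum (20) over $t$ and apply Jensen's inequality. Since $\ell/\beta=m\ell/k$, this proves (18). ∎

Taking $\ell=\lceil Ck/\epsilon\rceil$ with $0<\epsilon\le1$ and $C\ge C_0$ large enough, Theorems 1 and 2 give (4). They also bound the error on the whole image.

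**Corollary 1.** *Under (5), let $\mathcal E_M(A)$ be the sum of the $\min(M,n)$ largest values of $\|a_t\|^2$. Then*

$$\mathbb E\|A-\hat A\|_F^2\le\Big(1+C\frac k\ell\Big)\|A-A_k\|_F^2+C\frac k\ell\,n\eta^2+\delta^2+2\,\mathcal E_M(A).\tag{21}$$

**Proof.** Inequality (17) also holds with $w$ and $p$ replaced by $1$. Moreover, $L\le pL+(1-p)\|a\|^2$, and $1-p$ is at most the conditional probability of a flag. By (16), the only additional term is at most $2\sum_t\Pr(t\in\mathcal F)\|a_t\|^2$. These probabilities lie in $[0,1]$ and sum to at most $M$. ∎

So the price of removing the second sensor is at most twice the energy of the $M$ brightest columns.

### D. Lower Bounds for Any Pushbroom Sensor

We now allow any *scheme* that takes $\ell$ noiseless linear measurements of each column in turn. Each mask may depend on all earlier measurements and on independent randomness. A scheme is *causal* if it fixes $\hat a_t$, and decides whether to flag $t$, before it measures $a_{t+1}$.

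**Theorem 3.** *Let $\ell\le m/2$ and $N=k\lfloor m/(2\ell)\rfloor$, so that $N\ge mk/(4\ell)$.*

1. *Let $n\ge N$. For every scheme, causal or not, there is a nonzero $A$ of rank at most $k$, with at most $N$ nonzero columns, such that $\mathbb E\|A-\hat A\|_F^2\ge\frac12\|A\|_F^2$.*
2. *Let $K\ge1$ and $\delta>0$, let $J$ be a positive integer, and let $n\ge JN$. Suppose that a causal scheme satisfies*
$$\mathbb E\sum_{t\notin\mathcal F}\|a_t-\hat a_t\|^2\le K\|A-A_k\|_F^2+\delta^2\tag{22}$$
*for all $A\in\mathbb R^{m\times n}$. Then some $A$ with $\|A\|_F^2\le5(5K)^J\delta^2$ has $\mathbb E|\mathcal F|\ge JN/4$.*

The proof is in Appendix C.

**Remark 3.** For fixed $\epsilon$, we have $\ell=O(k)$, and $N$ is of order $m$. Part 1 shows that a term like the last one in (21) is necessary. Part 2 shows that the bound on flags in (4), including its logarithm, is optimal in the worst case up to a constant factor. Adaptive masks and unlimited computation cannot improve its order.

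## III. EXAMPLES

We work out two consequences analytically. In both, $\eta=0$ and $\ell=C_0k\le m$.

### A. Compressible Matrices

Consider a normalized compressible matrix in the sense of [1], whose singular values satisfy $\sigma_j\le j^{-s}$ for some $s>1/2$. Then

$$\|A-A_k\|_F^2\le\frac{k^{1-2s}}{2s-1},\qquad\|A\|_F^2\le\frac{2s}{2s-1}.$$

Choose $\delta^2=k^{1-2s}$. The expected squared error on the unflagged columns is then $O(k^{1-2s})$, the rate of the truncated SVD. The expected number of flags is $O(m\log(2k))$. The constants depend only on $s$. Neither bound depends on $n$, on the singular vectors, or on the order in which the scene is scanned.

If $A$ has rank at most $k$, the expected squared error on the unflagged columns is at most $\delta^2$. Each further digit of accuracy adds only $O(m)$ to the bound on the flags, whatever the condition number of $A$.

### B. Principal Components of Gaussian Spectra

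When the columns are random, the algorithm also learns their principal components from a cold start.

**Corollary 2.** *Let the $a_t$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Let $\gamma>0$ and $\delta^2=n\gamma$. There is an absolute constant $C_1$ with the following property. If $n\ge C_1m\log(2+\operatorname{tr}\Sigma/\gamma)$ and $t$ is uniform on $\{1,\dots,n\}$, then with probability at least $3/4$ the matrix $V$ of step $t$, which has fewer than $12k$ columns, satisfies*

$$\operatorname{tr}\big((I-VV^T)\Sigma\big)\le C_1\Big(\sum_{i>k}\lambda_i+\gamma\Big).\tag{23}$$

**Proof.** Condition on the steps before $t$. Let $\pi_t$ be the conditional probability of a flag, and let $\bar L_t=\operatorname{tr}((I-Q)\Sigma)$ be the conditional mean of $L_t$. For Gaussian columns, $\mathbb EL_t^2\le3\bar L_t^2$. The Cauchy–Schwarz inequality therefore gives

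$$\mathbb E[w_tL_t]\ge\bar L_t(1-\sqrt{3\pi_t}),$$

which is at least $\bar L_t/2$ when $\pi_t\le1/12$.

By (18) and Jensen's inequality, $\Pr(\pi_t>1/12)\le12\,\mathbb E|\mathcal F|/n\le1/8$ for large $C_1$. Also $\mathbb E\|A-A_k\|_F^2\le n\sum_{i>k}\lambda_i$, so (16) gives

$$\mathbb E\big[\bar L_t\,\mathbf 1\{\pi_t\le1/12\}\big]\le C\Big(\sum_{i>k}\lambda_i+\gamma\Big).$$

Markov's inequality and $I-VV^T\preceq9(I-Q)$ finish the proof. ∎

If $\Sigma$ has rank at most $k$ and $n\ge3C_1m$, we may take $\gamma=e^{-n/(2C_1m)}\operatorname{tr}\Sigma$. The missed variance then decays exponentially in $n/m$. This holds with no eigenvalue gap and no initial estimate, whereas averages of (3) give polynomial decay.

## IV. CONCLUSIONS

One pushbroom sensor with fresh Gaussian masks reproduces the relative-error guarantee of double random projection, up to a chosen tolerance and outside a flagged set of columns. This holds in expectation for every image, in a single pass. For fixed $\epsilon$ and long scans, the size of the flagged set is optimal in the worst case among causal schemes, up to a constant factor.

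Several limitations remain. The upper and lower bounds on the number of flags differ by a factor of order $\epsilon^{-2}$. The decoder stores an $m\times m$ matrix and diagonalizes it once per column, so it does more arithmetic than DRP, and its output need not have rank $k$. The analysis assumes exact arithmetic, and it does not cover binary masks or photon noise. We have not optimized the constants or tested the method on data.

## APPENDIX A
## PROOF OF PROPOSITION 3

**Proof.** The case $\rho=0$ is immediate, so let $\rho>0$. Put $\xi=\|\zeta\|/\rho+|\chi-1|$. Then

$$\|\Delta\|\le\xi\rho,\qquad k\omega^2\le2\theta\chi\rho^2.\tag{24}$$

We have $d<12k$ and $\nu\ge\ell/2\ge C_0/2$. The chi-square laws in Proposition 2 therefore show that $\chi$, $1/\chi$ and $\xi/\sqrt\theta$ have all moments up to order 16 bounded by an absolute constant. Together with (24) and $\mathbb E\Delta=0$, this proves the unweighted bounds.

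For the weighted bounds, we compare $w$ with a deterministic number. Let

$$\bar\tau=\|H^{-1/2}a_V\|^2+\rho^2/\mu,\qquad\bar w=\min(1,\beta/\bar\tau).$$

By (10), $\tau=\|H^{-1/2}(a_V+\zeta)\|^2+\chi\rho^2/\mu$. Since $H\succeq\mu I$ on the range of $V$, and $|\sqrt\chi-1|\le|\chi-1|$, the triangle inequality gives

$$|\sqrt\tau-\sqrt{\bar\tau}|\le\xi\rho/\sqrt\mu.$$

Now $\rho/\sqrt\mu$ is at most both $\sqrt{\bar\tau}$ and $\sqrt{\tau/\chi}$. The ratio $w/\bar w$ lies between $1$ and $\bar\tau/\tau$, so

$$(1+\xi)^{-2}\le w/\bar w\le(1+\xi/\sqrt\chi)^2.\tag{25}$$

Hölder's inequality gives $\mathbb E(w/\bar w-1)^2\le C\theta$. For large $C_0$, it follows that $\bar w\le2p$. Since $\mathbb E\Delta=0$,

$$\|\mathbb E[w\Delta]\|=\bar w\,\|\mathbb E[(w/\bar w-1)\Delta]\|\le\bar w\sqrt{C\theta}\,\sqrt{\mathbb E\xi^2}\,\rho\le C\theta p\rho.$$

The other two bounds in (12) follow from (24), the upper bound in (25), and Hölder's inequality. ∎

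## APPENDIX B
## PROOF OF PROPOSITION 4

**Proof.** Let $Q'\in\mathcal K$ attain $\Phi(H+wxx^T)$. By (8),

$$\Phi(H+wxx^T)\le\Phi(H)+w\,x^TQx+Z,\qquad Z=w\,x^T(Q'-Q)x-\mu(D_1+D_2).$$

We bound $Z$ by an expression that does not involve $Q'$. Write $x=y+\omega g$, where $y=v+\chi a_\perp=a+\Delta$.

The range of $V$ is invariant under $R$, and $R\preceq\mu H^{-1}$ and $R\preceq I$. Hence $y^TRy\le\mu v^TH^{-1}v+\chi^2\rho^2\le(1+\chi)\mu\tau$. Also $\omega^2\le\mu\tau/\nu$. Since $w\tau\le\beta$, we obtain

$$w\,y^TRy\le(1+\chi)\beta\mu,\qquad w\omega^2\le\beta\mu/\nu.\tag{26}$$

*Terms containing $y$.* By the definition of $D_2$, and because $R\preceq I$, both $\|(R'-R)y\|$ and $\|(R'-R)Ry\|$ are at most $\sqrt{D_2\,y^TRy}$. Therefore

$$y^T(Q'-Q)y=\|Ry\|^2-\|R'y\|^2\le2\|Ry\|\sqrt{D_2\,y^TRy},$$

$$\|(Q'-Q)y\|=\|R'(R'-R)y+(R'-R)Ry\|\le2\sqrt{D_2\,y^TRy}.$$

Using $2\sqrt{XY}\le X+Y$ and then (26), we get

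$$\begin{aligned}w\big[y^T(Q'-Q)y+2\omega g^T(Q'-Q)y\big]&\le2w\sqrt{D_2\,y^TRy}\,\big(\|Ry\|+2\omega\|g\|\big)\\&\le\mu D_2+w(1+\chi)\beta\big(\|Ry\|+2\omega\|g\|\big)^2.\end{aligned}\tag{27}$$

*The pure noise term.* By the definition of $D_1$ and (26),

$$w\omega^2\|(S'-S)g\|^2\le\mu D_1\,\frac{\sqrt\beta\,g^TSg}{\nu}.$$

Let $\mathcal A$ be the event $\sqrt\beta\,g^TSg>\nu/2$. Outside $\mathcal A$, we use $\|S'g\|^2\le2\|Sg\|^2+2\|(S'-S)g\|^2$. On $\mathcal A$, we use $Q'-Q\preceq I$. Together these give

$$w\omega^2g^T(Q'-Q)g\le\mu D_1+w\omega^2\big(g^TQg+\|g\|^2\mathbf 1_{\mathcal A}\big).\tag{28}$$

We have $\mathbb E\,g^TSg\le\operatorname{tr}S\le\sqrt{8km}<3\sqrt{km}$. On $\mathcal A$, we have $g^TSg>6\sqrt{km}$, because $\nu\ge12k$. Thus $W=g^TSg-\mathbb E\,g^TSg$ exceeds $3\sqrt{km}$ on $\mathcal A$.

The fourth moment of a centered Gaussian quadratic form satisfies

$$\mathbb EW^4\le60\,\|\Gamma^{1/2}S\Gamma^{1/2}\|_F^4\le60(8k)^2.$$

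Also $\mathbb E\|g\|^4\le3m^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|g\|^2\mathbf 1_{\mathcal A}\big]\le\frac{\mathbb E[\|g\|^2W^2]}{9km}\le12.\tag{29}$$

*Combining the terms.* Add (27) and (28), so that $\mu D_1$ and $\mu D_2$ cancel in $Z$. Average over $g$, which is independent of $w$, $y$, $\chi$ and $\omega$. We have $\beta\,\mathbb E\|g\|^2\le k$, $\mathbb E\,g^TQg\le8k$ and $\beta\le\theta$. With (29), this yields

$$\mathbb E[Z\mid\zeta,\chi]\le Cw(1+\chi)\big(\theta\|Ry\|^2+k\omega^2\big).$$

Finally, $\|Ry\|^2\le2L+2\|\Delta\|^2$. Proposition 3 gives $\mathbb EZ\le C\theta p(L+\rho^2)$, and (9) gives (13). ∎

## APPENDIX C
## PROOF OF THEOREM 3

**Proof.** Let $z_{ji}$, for $1\le j\le J$ and $1\le i\le k$, be independent standard Gaussian vectors in $\mathbb R^m$. Build a random image from $J$ consecutive segments of $N$ columns each, followed by zero columns. Segment $j$ consists of $\lfloor m/(2\ell)\rfloor$ copies of each of $\alpha_jz_{j1},\dots,\alpha_jz_{jk}$, where

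$$\alpha_j^2=\frac{\delta^2(5K)^j}{Nm}.$$

Segment $j$ has rank at most $k$ and expected energy $\delta^2(5K)^j$.

Condition on the scheme's own randomness and on its measurements so far. By induction on the number of measurements, the $z_{ji}$ remain independent and Gaussian. The conditional covariance of $z_{ji}$ is the projector onto the orthogonal complement of the masks applied to its copies. There are at most $m/2$ such masks. Hence every estimate of a column in segment $j$ has conditional mean squared error at least $\alpha_j^2m/2$.

For part 1, take $J=K=\delta=1$. Averaged over the random image, the error is at least half the expected energy. Some nonzero realization therefore has the stated property.

For part 2, let $X_j$ be the number of unflagged columns in segment $j$. Each flag is determined by the measurements and the scheme's randomness. The expected error on these columns is therefore at least $(\alpha_j^2m/2)\,\mathbb EX_j$.

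Now replace all segments after the $j$th by zeros. A causal scheme behaves in the same way through segment $j$. The best rank-$k$ squared error of the shortened image is at most the energy of its first $j-1$ segments. Averaging (22) over shortened images gives

$$\frac{\delta^2(5K)^j}{2N}\,\mathbb EX_j\le K\delta^2\sum_{i=1}^{j-1}(5K)^i+\delta^2\le\frac{K\delta^2(5K)^j}{5K-1}\le\frac{\delta^2(5K)^j}4.$$

So $\mathbb EX_j\le N/2$ for every $j$. On the full image, the expected number of flags among the first $JN$ columns is therefore at least $JN/2$.

The full image has expected energy at most $\frac54\delta^2(5K)^J$. By Markov's inequality, its energy exceeds $5\delta^2(5K)^J$ with probability at most $1/4$. Such realizations contribute at most $JN/4$ to the expected count. Some realization within the energy bound must therefore have $\mathbb E|\mathcal F|\ge JN/4$. ∎
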